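# State Divergence of Balanced Truncation for a Nonlinear Cable-Mass PDE System with Kelvin-Voigt Damping, and a Convergent Modification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the reduced order model (ROM) obtained by projecting a nonlinear PDE system onto the balanced truncation modes of its linearization. For the cable-mass system of Batten, Shoori, Singler and Weerasinghe with positive Kelvin-Voigt damping, we prove that the reconstructed state diverges. Starting from rest, for every nonzero input, it reaches a norm of at least $\exp(cr/\log r)$ for all large orders $r$. The cause is a hidden constraint that the projection imposes on the nonlinear term. We establish this constraint for a class of single input parabolic systems with separated actuator and sensor. If a suitable smooth state feedback is added to the cable-mass system, the outputs also fail to converge. We then filter the modes with the Gramians, leaving the linear ROM unchanged. The filtered ROM converges on finite time intervals, with an error bound, for every nonlinearity that is Lipschitz on bounded sets. This requires the linear part to be exponentially stable, approximately controllable and approximately observable, with bounded finite rank input and output operators.

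## 1 Introduction

Balanced truncation [10] comes with strong guarantees for linear systems. It preserves stability, and its error is at most twice the sum of the discarded Hankel singular values. Both properties extend to large classes of PDE systems [4, 5, 6, 17].

For nonlinear systems one can balance nonlinear energy functions [3, 19], use Gramians adapted to the nonlinearity [2, 15, 16], or treat the channels of the nonlinearity as additional inputs and outputs [13]. Several of these methods have error bounds. A simpler approach keeps the balanced modes of the linearization and uses them in a Petrov-Galerkin projection of the nonlinear equation. Ilak et al. [8] found this approach accurate for a Ginzburg-Landau equation, and Batten, Shoori, Singler and Weerasinghe [1] found accurate outputs for a cable-mass system. The latter authors pointed out that the method has no theory. They suggested proving that the output error is small on an initial time interval that lengthens as the input decreases. On the other hand, Otto, Padovan and Rowley [12] computed examples in which the method performs poorly at a fixed order, far from equilibrium.

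We ask whether the method converges as the order increases, and show that it can fail arbitrarily close to equilibrium and on arbitrarily short time intervals. In the model of [1] with Kelvin-Voigt damping, every nonzero input makes the reconstructed state grow like a negative power of the last retained Hankel singular value (Theorem 4.2). The same obstruction applies to distributed nonlinearities (Theorem 4.3). The outputs computed in [1] do not reveal the divergence, because the nonlinearity there depends only on a measured variable. When we add a nonlinear term that senses the whole state, no subsequence of the ROM outputs converges to the true output (Theorem 4.4).

The mechanism is linear, and we describe it in Section 3. Under the assumptions stated there, the test space contains a vector that nearly annihilates the trial space, its image under the generator, and the input. This vector does not annihilate a force acting at the sensor. The ROM can therefore balance such a force only with a very large state. We are not aware of an earlier result of this kind.

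Section 5 gives a remedy for approximately controllable and observable systems. It changes only the way the nonlinear term, the initial state and the reconstruction use the modes. The proof rests on an estimate for free responses of the ordinary balanced truncation, obtained by a storage function argument in the spirit of [18]. The related bounds for nonzero initial data in [7, 20] concern modified balancing procedures.

## 2 The Model

### 2.1 The Cable-Mass System

Let $w(t,\xi)$, $0<\xi<l$, be the displacement of a cable, and let $w_0=w(t,0)$ and $w_l=w(t,l)$ be the positions of masses at its ends. The model of [1] is

$$
\begin{aligned}
w_{tt}+\alpha w_t&=\gamma w_{t\xi\xi}+\beta^2w_{\xi\xi},\\
m_0\ddot w_0+\alpha_0\dot w_0+k_0w_0&=(\gamma w_{t\xi}+\beta^2w_\xi)(t,0)+u,\\
m_l\ddot w_l+\alpha_l\dot w_l+k_lw_l&=-(\gamma w_{t\xi}+\beta^2w_\xi)(t,l)-k_3w_l^3,
\end{aligned}\tag{2.1}
$$

with output $y=(w_l,\dot w_l)$. We assume $\alpha,\alpha_0,\alpha_l\ge0$. All other parameters, including $\gamma$, are positive.

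Let $H=L^2(0,l)\times\mathbb R^2$, and let $V$ consist of the triples $z=[w,w(0),w(l)]$ with $w\in H^1(0,l)$. The norms and the symmetric operators $A_1,A_2:V\to V'$ are given by

$$
\begin{aligned}
\|z\|_H^2&=\textstyle\int_0^l w^2\,d\xi+m_0w_0^2+m_lw_l^2,\\
\|z\|_V^2=\langle A_1z,z\rangle&=\textstyle\int_0^l\beta^2w_\xi^2\,d\xi+k_0w_0^2+k_lw_l^2,\\
\langle A_2z,z\rangle&=\textstyle\int_0^l(\gamma w_\xi^2+\alpha w^2)\,d\xi+\alpha_0w_0^2+\alpha_lw_l^2.
\end{aligned}
$$

On $X=V\times H$ the system takes the form

$$\dot x=Ax+Bu+F(x),\qquad y=Cx,\tag{2.2}$$

where $A(z,\chi)=(\chi,-A_1z-A_2\chi)$, $C(z,\chi)=(w_l,\chi_l)$, and

$$B=(0,[0,m_0^{-1},0]),\qquad G=(0,[0,0,m_l^{-1}]),\qquad F(x)=-k_3w_l^3\,G.$$

The operator $A$ generates an exponentially stable analytic semigroup. For $\alpha_l>0$ this follows from [1, Section 3.2]. The case $\alpha_l=0$ is a bounded rank one perturbation, so the semigroup is analytic and any spectrum in $\operatorname{Re}s\ge0$ consists of eigenvalues. A corresponding eigenvector $(z,sz)$ would have $s\ne0$ and $\langle A_2z,z\rangle=0$. Then $w$ is constant and $(s^2+\alpha s)w=0$, so $z=0$.

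By the energy inequality, the solution starting from rest is global and satisfies $\|x(t)\|\le\|B\|\,\|u\|_{L^1(0,t)}$.

### 2.2 Balanced Truncation Model Reduction

Now consider (2.2) on any real Hilbert space $X$. Assume that $A$ generates an exponentially stable $C_0$-semigroup, that $B:\mathbb R^m\to X$ and $C:X\to\mathbb R^p$ are bounded, and that $F:X\to X$ is Lipschitz on bounded sets. Solutions are mild solutions. A hat denotes the Laplace transform, and $c,K$ denote positive constants independent of the order. Function spaces without a stated interval are taken over $(0,\infty)$.

Define

$$Rv=\int_0^\infty e^{tA}Bv(t)\,dt,\qquad (Ox)(t)=Ce^{tA}x,\qquad g(t)=Ce^{tA}B.$$

The Hankel operator $\mathcal H=OR$ on $L^2$ has kernel $g(t+\tau)$ and is nuclear [4]. We assume it has infinite rank. Let $\sigma_1\ge\sigma_2\ge\cdots>0$ be its singular values, with orthonormal Schmidt vectors satisfying $\mathcal Hv_i=\sigma_i\omega_i$ and $\mathcal H^*\omega_i=\sigma_iv_i$. As usual, an *order* is an integer $r$ with $\sigma_r>\sigma_{r+1}$. Put

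$$\Sigma_r=\operatorname{diag}(\sigma_1,\dots,\sigma_r),\qquad \delta_r=\sum_{i>r}\sigma_i,\qquad E_r=\operatorname{span}\{\omega_1,\dots,\omega_r\},$$

and let $\Pi_r$ be the orthogonal projection onto $E_r$.

The balanced modes are $\varphi_i=\sigma_i^{-1/2}Rv_i$ and $\psi_i=\sigma_i^{-1/2}O^*\omega_i$. The first $r$ of them span the trial space $\mathcal V_r$ and the test space $\mathcal W_r$. Let $T_ra=\sum_{i\le r}a_i\varphi_i$ and $S_rx=(\langle x,\psi_i\rangle)_{i\le r}$, so that $S_rT_r=I$. The ROM of [1, 8] is

$$\dot a=A_ra+B_ru+S_rF(T_ra),\qquad x_r=T_ra,\qquad y_r=C_ra,\tag{2.3}$$

with $A_r=S_rAT_r$, $B_r=S_rB$, $C_r=CT_r$ and $a(0)=S_rx(0)$. We write $R_r,O_r,\mathcal H_r,g_r$ for the objects associated with $(A_r,B_r,C_r)$.

We use the linear error bound [5, 6]

$$\|\mathcal H-\mathcal H_r\|\le\sup_{\operatorname{Re}s>0}\|\hat g(s)-\hat g_r(s)\|\le2\delta_r.\tag{2.4}$$

The next facts are essentially known [5, 6, 17]. A short proof is included in the Appendix.

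**Lemma 2.1.** *The Schmidt vectors belong to $H^1$, and $\varphi_i\in D(A)$. The matrix $A_r$ is stable and*

$$A_r^T\Sigma_r+\Sigma_rA_r=-C_r^TC_r,\qquad A_r\Sigma_r+\Sigma_rA_r^T=-B_rB_r^T.\tag{2.5}$$

*Moreover, $g_r\to g$ in $L^2$.*

Note that $|\Sigma_r^{1/2}S_rx|=\|\Pi_rOx\|$, and that $T_ra=Rv$ for some $v$ with $\|v\|=|\Sigma_r^{-1/2}a|\le\sigma_r^{-1}\|OT_ra\|$. By (2.5), both $|\Sigma_r^{1/2}a|$ and $|\Sigma_r^{-1/2}a|$ are nonincreasing along $\dot a=A_ra$. Also, $O_r\Sigma_r^{-1/2}$ and $R_r^*\Sigma_r^{-1/2}$ are isometries. Hence

$$\|O_rS_rx\|\le\|Ox\|,\qquad\|T_rR_r\|\le\|R\|,\qquad\|T_re^{tA_r}S_r\|\le K/\sigma_r.\tag{2.6}$$

In particular, the state of the linear ROM starting from rest is bounded independently of $r$.

## 3 The Linear Problem

### 3.1 Assumptions and Examples

In this section we make three further assumptions.

**(H1)** The semigroup is analytic and $m=1$. Either $C=C_1$ is scalar, or $C=(C_1,C_2)$ with $C_2=C_1A$ on $D(A)$ and $C_1B=0$.

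In the two cases put $q(s)=1$ and $q(s)=(1,s)$, respectively. Then $\hat g=q\,\hat g_1$, where $g_1=C_1e^{tA}B$. Fix $\lambda_0>0$ and a sector $\mathcal S=\{|\arg\lambda|<\vartheta\}$, $\vartheta<\pi/2$, such that

$$\|(\lambda+A)^{-1}\|\le K/(1+|\lambda|)\qquad\text{for }\lambda\notin\lambda_0+\mathcal S.$$

Orient $\Gamma=\partial\mathcal S$ so that $e^{tA}=\frac1{2\pi i}\int_\Gamma e^{-\lambda t}(-\lambda-A)^{-1}d\lambda$.

**(H2)** There is $\kappa>0$ such that, for every $\eta>0$, $\hat g_1$ continues holomorphically to all large $s$ with $|\arg s|<\pi-\eta$, and there

$$\log|\hat g_1(s)|=-\kappa\operatorname{Re}\sqrt s+o(|s|^{1/2}).$$

**(H3)** A vector $G\in X$ is given such that

$$C_1(s-A)^{-1}G=\Theta(s^{-1/2})+O(e^{-c|s|^{1/2}})\qquad\text{as }s\to\infty\text{ on }-\Gamma,$$

where $\Theta$ is holomorphic near zero and is not an even function.

Informally, (H2) says that the input must diffuse over a positive distance to reach the sensor, and (H3) says that $G$ acts at the sensor.

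**Example 1: the cable-mass system.** Put $\rho=\gamma s+\beta^2$, $\mu=((s^2+\alpha s)/\rho)^{1/2}\sim\sqrt{s/\gamma}$, and $p_j=m_js^2+\alpha_js+k_j$ for $j=0,l$. The transformed displacement caused by a unit impulse on the right mass is

$$W(\xi)=\frac{\cosh\mu\xi+p_0(\rho\mu)^{-1}\sinh\mu\xi}{(p_0+p_l)\cosh\mu l+(\rho\mu+p_0p_l/(\rho\mu))\sinh\mu l}.$$

Since $A_1$ and $A_2$ are symmetric, $C_1(s-A)^{-1}(0,\chi)=(\chi,W)_H$, where the pairing is bilinear. For large $s$ in $|\arg s|<\pi-\eta$ we obtain

$$\hat g_1=W(0)=\frac{2\rho\mu\,e^{-\mu l}(1+o(1))}{(p_0+\rho\mu)(p_l+\rho\mu)},\qquad W(\xi)=\frac{e^{-\mu(l-\xi)}}{p_l+\rho\mu}+O(e^{-l\operatorname{Re}\mu}),\tag{3.1}$$

uniformly in $\xi$. Thus (H1)–(H3) hold with $\kappa=l/\sqrt\gamma$ and

$$\Theta(s^{-1/2})=\frac1{p_l+\rho\mu}=\frac1{m_ls^2}-\frac{\sqrt\gamma}{m_l^2s^{5/2}}+\cdots.$$

Since $\hat g_1$ is not rational, $\mathcal H$ has infinite rank.

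**Example 2: a heated rod.** Consider $w_t=w_{\xi\xi}+u\mathbf 1_I$ on $(0,1)$ with Dirichlet conditions and $y=\int_Jw\,d\xi$, where $I,J\subset(0,1)$ are disjoint closed intervals of positive length. The Green's function gives $\hat g_1\sim\frac12s^{-3/2}e^{-\kappa\sqrt s}$ with $\kappa=\operatorname{dist}(I,J)$. For $G=\mathbf 1_J$ it gives $\Theta(\zeta)=|J|\zeta^2-\zeta^3$. Again (H1)–(H3) hold.

### 3.2 The Hankel Operator

From now on, $L=\log(1/\sigma_r)$. The first lemma uses a standard Blaschke product argument; see [11] for general decay results for analytic systems.

**Lemma 3.1.** *Under (H1) and (H2), $\sigma_r\le Ke^{-cr/\log r}$ for $r\ge2$, and $\|\omega'\|\le e^{o(L)}\|\omega\|$ uniformly for $\omega\in E_r$.*

*Proof.* We have

$$(\mathcal Hv)(t)=\frac1{2\pi i}\int_{\lambda_0+\Gamma}e^{-\lambda t}\hat g(-\lambda)\hat v(\lambda)\,d\lambda,$$

and $|\hat g(-\lambda)|\le Ke^{-c|\lambda|^{1/2}}$ on the contour. Suppose $\hat v$ vanishes to order $n$ at the points $2^j$, $0\le j\le2\log_2n+1$. At each point of the contour with $|\lambda|\le n^2$, one of the factors $|\lambda-2^j|/|\lambda+2^j|$ is at most $e^{-c}$. Factoring out the Blaschke product gives $|\hat v(\lambda)|\le Ke^{-cn}\|v\|$ there. Hence $\|\mathcal Hv\|\le Ke^{-cn}\|v\|$ on a subspace of codimension $O(n\log n)$, which proves the first claim.

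The formula also shows that $\mathcal H:L^2\to H^k$ is bounded for every $k$. For $\omega\in E_r$ this gives $\|\omega\|_{H^k}\le K_ke^L\|\omega\|$. By interpolation, $\|\omega'\|\le K_k'e^{L/k}\|\omega\|$ for every $k$. ∎

The next lemma shows that $E_r$ resolves frequencies up to order $L^3$, although $|\hat g|$ has already fallen to $\sigma_r$ at frequencies of order $L^2$. This gap causes the instability.

We use the two constants theorem [14] in the following form. If $f$ is holomorphic with $|f|\le1$ on a domain, and $|f|\le\epsilon$ on a segment in that domain, then $|f|\le\epsilon^\theta$ on any given compact subset. The exponent $\theta>0$ depends only on the three sets.

**Lemma 3.2.** *Assume (H1) and (H2). There is $c_0>0$ such that the following holds for large $L$. If $\|\omega\|\le1$ and $\|\mathcal H^*\omega\|\le e^{-L}$, then $\Psi(\lambda)=q(-\lambda)\cdot\hat\omega(\lambda)$ satisfies*

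$$|\Psi(\lambda)|\le K|\lambda|\exp(-c_0L^3/|\lambda|)\qquad\text{for }\lambda\in\Gamma,\ |\lambda|\ge L^2.$$

*Proof.* Extend $g$ by zero to negative times, and put $f(t)=\int_0^\infty g(t+\tau)\cdot\omega(\tau)\,d\tau$ for $t\in\mathbb R$. Splitting $\int e^{\lambda t}f(t)\,dt$ at $t=0$ gives, for small $\operatorname{Re}\lambda>0$,

$$\hat g_1(-\lambda)\Psi(\lambda)=Y(\lambda)+Z(\lambda).\tag{3.2}$$

The part over $t>0$ is

$$Y(\lambda)=\widehat{\mathcal H^*\omega}(-\lambda)=\langle(-\lambda-A)^{-1}B,O^*\omega\rangle.$$

It is holomorphic and bounded outside $\lambda_0+\mathcal S$, and $|Y(\lambda)|\le e^{-L}$ for $\lambda\le-1$. The part $Z$ over $t<0$ is holomorphic for $\operatorname{Re}\lambda>0$. For $\operatorname{Re}\lambda\ge1$ we have $|Z|\le K$ and $|\Psi|\le K|\lambda|$.

Write $\lambda=\varepsilon^2L^2\zeta$, where $\varepsilon\in(0,1)$ is fixed below and $L$ is then taken large. Let $J_\eta=\{1\le|\zeta|\le2,\ \arg\zeta=\eta\}$.

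For $0<\eta\le\pi/4$, (H2) and (3.2) continue $Y$ to the domain $\{\frac12<|\zeta|<4,\ \frac\eta2<\arg\zeta<\frac{3\pi}2\}$, with $|Y|\le KL^2$ there. Since $Y$ is small on $J_\pi$, the two constants theorem gives

$$|Y|\le e^{-\theta_\eta L}\quad\text{on }J_\eta,$$

where $\theta_\eta>0$ depends only on $\eta$.

If $\kappa\varepsilon\le\theta_{\pi/4}$, then (H2) and (3.2) give $|Z|\le e^{-\kappa\varepsilon L/3}$ on $J_{\pi/4}$, because $\sin(\pi/8)>1/3$. The two constants theorem in $\operatorname{Re}\zeta>\frac12$ now gives

$$|Z|\le e^{-2c_1\varepsilon L}\quad\text{on every }J_\eta,\ 0\le\eta\le\pi/4,$$

where $c_1>0$ depends only on $\kappa$.

Fix $\eta\in(0,\pi/4]$ with $\kappa\eta\le c_1/2$. Then fix $\varepsilon$ with $\kappa\varepsilon\le\theta_{\pi/4}$, $2c_1\varepsilon\le\theta_\eta$ and $\varepsilon^2\le\cos\vartheta$. On $J_\eta$, (H2) gives $|\hat g_1(-\lambda)|\ge e^{-c_1\varepsilon L/2}$. Hence $|\Psi|\le e^{-c_1\varepsilon L}$ there, by (3.2).

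The function $\Psi/(K\lambda)$ is bounded by one in $\operatorname{Re}\zeta>\frac12$. By the two constants theorem it is at most $e^{-cL}$ on the disc $|\zeta-1|\le\frac14$. Outside this disc, comparison with the Green's function of the half-plane gives

$$\log|\Psi/(K\lambda)|\le-cL\log|\zeta/(\zeta-1)|.$$

For $\lambda\in\Gamma$ with $|\lambda|\ge L^2$ we have $|\zeta|\ge1/\cos\vartheta$, and so $\log|\zeta/(\zeta-1)|\ge\cos\vartheta/(2|\zeta|)$. This proves the lemma. ∎

### 3.3 A Nearly Annihilating Test Vector

**Theorem 3.3.** *Assume (H1)–(H3). There is $c_*\in(0,1)$ such that, for every sufficiently large order $r$, some $\psi^{(r)}\in\mathcal W_r$ satisfies*

$$\langle G,\psi^{(r)}\rangle=1,\qquad|\langle B,\psi^{(r)}\rangle|\le\sigma_r^{c_*},$$

$$|\langle x,\psi^{(r)}\rangle|+|\langle Ax,\psi^{(r)}\rangle|\le\sigma_r^{c_*}\|x\|\qquad\text{for all }x\in\mathcal V_r.$$

*Proof.* We write $\lesssim$ for an inequality up to a factor $e^{o(L)}$. Fix $M_0\ge1$ so that $|\hat g_1(-\lambda)|$ and the remainder in (H3) are at most $e^{-2L}$ for $\lambda\in\Gamma$ with $|\lambda|\ge M_0L^2$. Put $K_0=\sin^{-2}(\vartheta/2)$ and $c_2=c_0/(16\log(3K_0))$. For a constant $M\ge\max\{16M_0,2c_2\}$, to be fixed in Step 2, define

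$$\Omega=ML^2,\qquad N=\lfloor c_2L/M\rfloor,\qquad b(\lambda)=\left(\frac{4\lambda\Omega}{(\lambda+\Omega)^2}\right)^N.$$

On $\Gamma$ we have $|b(\lambda)|\le2^N$ and $|b(-\lambda)|\le K_0^N$. If $|\lambda|\notin(\Omega/16,16\Omega)$, then

$$|b(\lambda)|\le\big(5\min\{|\lambda|/\Omega,\ \Omega/|\lambda|\}\big)^N\le3^{-N}.\tag{3.3}$$

Let $\Phi\in L^2$ be the real function with $\hat\Phi=qb$. Put $k(\lambda)=q(\lambda)\cdot q(-\lambda)$, which is $1$ or $1-\lambda^2$. For $x\in X$ define

$$\Lambda(x)=\langle Ox,\Phi\rangle=\frac1{2\pi i}\int_\Gamma k(\lambda)b(\lambda)\,C_1(-\lambda-A)^{-1}x\,d\lambda.\tag{3.4}$$

For $x\in D(A)$, the value $\Lambda(Ax)$ is given by the same integral with an extra factor $-\lambda$.

**Step 1: $\Phi$ is close to $E_r$.** A unit vector $\omega\perp E_r$ satisfies the assumptions of Lemma 3.2, and

$$\langle\Phi,\omega\rangle=\frac1{2\pi i}\int_\Gamma b(-\lambda)\Psi(\lambda)\,d\lambda.$$

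The part with $\Omega/16\le|\lambda|\le16\Omega$ is $\lesssim K_0^Ne^{-c_0L/(16M)}\le3^{-N}$. On the rest of $\Gamma$, use (3.3) and $|\Psi|\le K(1+|\lambda|)|\lambda|^{-1/2}$. We obtain

$$\|\Phi-\Pi_r\Phi\|\lesssim3^{-N}.\tag{3.5}$$

**Step 2: $\Lambda$ is small on the trial space.** Let $x\in\mathcal V_r$ with $\|x\|=1$. Then $x=Rv$ with $\|v\|\le Ke^L$. The splitting used for (3.2), applied to $\int_0^\infty g_1(t+\tau)v(\tau)\,d\tau$, gives on $\Gamma\setminus\{0\}$

$$C_1(-\lambda-A)^{-1}x=\hat g_1(-\lambda)\hat v(\lambda)-Z(\lambda).\tag{3.6}$$

Here $Z$ is holomorphic in the right half-plane, and $|Z|\le Ke^L$ for $\operatorname{Re}\lambda\ge1$.

On the part of $\Gamma$ with $|\lambda|\ge M_0L^2$, the left side of (3.6) is bounded and $|\hat g_1(-\lambda)\hat v(\lambda)|\le Ke^{-L}$. Thus $|Z|\le K$ there. Fix $\nu$ with $1<\nu<\pi/(2\vartheta)$. The maximum principle in $\mathcal S\cap\{|\lambda|>M_0L^2\}$ gives

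$$\log|Z(\lambda)|\le\log K+\frac{L}{\cos\nu\vartheta}\operatorname{Re}\Big[(M_0L^2/\lambda)^\nu\Big].$$

On the arc $|\lambda|=\Omega/16$ the last term is at most $L(16M_0/M)^\nu/\cos\nu\vartheta$, whereas $N\sim c_2L/M$. Since $\nu>1$, we can fix $M$ so large that $|Z|\le(3/2)^N$ on this arc for large $L$.

We now estimate (3.4). The part with $|\lambda|\le\Omega/16$ is $\lesssim3^{-N}$ by (3.3). In the remaining part, substitute (3.6). The first term contributes $\lesssim2^Ne^{-L}\le2^{-N}$, because $N\le L/2$. By Cauchy's theorem, the integral containing $Z$ can be moved to the arc, where it is $\lesssim3^{-N}(3/2)^N$.

The extra factor $-\lambda$ does not affect these estimates. For $\Lambda(B)$ the last factor in (3.4) is $\hat g_1(-\lambda)$ itself, and no term $Z$ occurs. Therefore

$$|\Lambda(x)|+|\Lambda(Ax)|+|\Lambda(B)|\lesssim2^{-N}.\tag{3.7}$$

**Step 3: $\Lambda(G)$ is not small.** In (3.4), discard the part with $|\lambda|\le\Omega/16$ and the remainder in (H3). Then fold the two rays onto $[\Omega/16,\infty)$ and discard the connecting arcs. The total error is $\lesssim2^{-N}$. What remains is

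$$\pm\frac1{2\pi i}\int_{\Omega/16}^\infty k(\lambda)b(\lambda)\big[\Theta(i\lambda^{-1/2})-\Theta(-i\lambda^{-1/2})\big]\,d\lambda.\tag{3.8}$$

Let $j$ be the least odd power occurring in $\Theta$. The bracket equals a nonzero constant times $\lambda^{-j/2}(1+o(1))$. On the range of integration, $k$ has constant sign, $|k|\ge1$ and $b>0$. Also $b\ge\frac12$ on $[\Omega,\Omega+1]$. Hence $|\Lambda(G)|\ge cL^{-j}$.

**Step 4: the test vector.** The vector $\psi=O^*\Pi_r\Phi$ belongs to $\mathcal W_r$. By (3.5),

$$|\langle x,\psi\rangle-\Lambda(x)|\lesssim3^{-N}\|Ox\|\qquad\text{for }x\in X.$$

For $x\in\mathcal V_r$, Lemma 3.1 gives $\|OAx\|=\|(Ox)'\|\lesssim\|x\|$. Put $\psi^{(r)}=\psi/\langle G,\psi\rangle$. Since $N\sim c_2L/M$, the theorem follows from (3.7) and Step 3. ∎

Because $|\Lambda(x)|\lesssim2^N\|x\|$, the proof also gives

$$\langle x,\psi^{(r)}\rangle=\Lambda(x)/\Lambda(G)+o(1)\|x\|\qquad\text{uniformly for }x\in X.\tag{3.9}$$

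## 4 The Nonlinear Problem

### 4.1 Divergence of the State

Testing the ROM with $\psi^{(r)}$ exposes the hidden constraint.

**Theorem 4.1.** *Assume (H1)–(H3), and let $F(x)=Gf_1(x)+Bf_0(x)$ with $f_0,f_1:X\to\mathbb R$ Lipschitz on bounded sets. For large $r$, every solution of (2.3) on $[0,\tau]$ and every $\phi\in C_c^1(0,\tau)$ satisfy*

$$\left|\int_0^\tau\phi\,f_1(x_r)\,dt\right|\le\sigma_r^{c_*}\|\phi\|_{C^1}\int_0^\tau\big(\|x_r\|+|u+f_0(x_r)|\big)\,dt.\tag{4.1}$$

*In particular, for a fixed $u\in L^2(0,\tau)$, a subsequence of $x_r$ can converge to $x$ in $C([0,\tau];X)$ only if $f_1(x(t))=0$ for all $t\in[0,\tau]$.*

*Proof.* The residual $\dot x_r-Ax_r-Bu-F(x_r)$ is orthogonal to $\mathcal W_r$. Hence

$$f_1(x_r)=\frac d{dt}\langle x_r,\psi^{(r)}\rangle-\langle Ax_r,\psi^{(r)}\rangle-(u+f_0(x_r))\langle B,\psi^{(r)}\rangle.$$

Multiply by $\phi$, integrate by parts, and apply Theorem 3.3. ∎

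We return to the cable-mass system. A subscript $1$ denotes the position component of an output. Put $h_r=C_1T_re^{tA_r}S_rG$, so that $\|h_r\|_{L^2}\le\|OG\|$ by (2.6).

By (H2), $g_1$ does not vanish identically on any initial interval. Titchmarsh's convolution theorem [21] therefore says that $g_1*u=0$ on $[0,\tau]$ only if $u=0$ almost everywhere there.

**Theorem 4.2.** *Consider (2.1) with $\gamma>0$, starting from rest. Let $T>0$ and let $u\in L^2(0,T)$ be nonzero. There is $\tau\in(0,T]$ such that, for every sufficiently large order $r$, the solution of (2.3) exists on $[0,\tau]$ and*

$$e^{c'r/\log r}\le\sigma_r^{-c}\le\int_0^\tau\|x_r(t)\|\,dt\le K\sigma_r^{-1}.$$

*The constants $c,c'>0$ depend only on the linear system.*

*Proof.* The continuous function $y^{\rm lin}=g_1*u$ vanishes at zero but not identically on $[0,T]$. Choose $\tau$ so that $d=\max_{[0,\tau]}|y^{\rm lin}|$ is positive and $64k_3\|OG\|\sqrt T\,d^2\le1$. The reduced position satisfies

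$$y_{1,r}=g_{1,r}*u-k_3\,h_r*y_{1,r}^3.\tag{4.2}$$

As long as $t\le\tau$ and $|y_{1,r}|\le2d$, Lemma 2.1 gives $|y_{1,r}-y^{\rm lin}|\le o(1)+d/8\le d/4$. By continuation, the ROM solution exists and satisfies this bound on all of $[0,\tau]$.

Choose a nonzero $\phi\ge0$ supported in an interval on which $|y^{\rm lin}|>d/2$. Then $|\int\phi\,y_{1,r}^3|\ge(d/4)^3\int\phi$. Inequality (4.1) gives the lower bound with $c=c_*/2$. The other two inequalities follow from Lemma 3.1 and (2.6). ∎

Moving the nonlinearity from the spring into the cable does not remove the obstruction.

**Theorem 4.3.** *Consider the cable-mass system with $\gamma>0$, a fixed $u\in L^2(0,T)$, and*

$$F(x)=Gf_1(x)+Bf_0(x)+(0,[f_c(w),0,0]),$$

*where $f_0,f_1$ are as in Theorem 4.1 and $f_c\in C^2(\mathbb R)$. If a subsequence of $x_r$ converges to $x$ in $C([0,T];X)$, then*

$$f_1(x(t))=m_lf_c(w_l(t))\qquad\text{for all }t\in[0,T].$$

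For example, with linear springs and a distributed force $f_c(w)=-w^3$, the states cannot converge to a solution in which the right mass moves.

*Proof.* For $f\in H^1(0,l)$ put $x_f=(0,[f,0,0])$. By (3.1) and integration by parts, on $-\Gamma$,

$$C_1(s-A)^{-1}x_f=\frac{f(l)-\int_0^lf'(\xi)e^{-\mu(l-\xi)}\,d\xi}{\mu(p_l+\rho\mu)}+O(e^{-c|s|^{1/2}})\|f\|_{H^1}.$$

We may assume that $M_0$ was chosen to cover this remainder as well. For large $s$ off the negative axis we have $\operatorname{Re}\mu>0$. Hence we can fold the contour as in Step 3 of Theorem 3.3.

On the negative axis, $\mu$ is imaginary and has opposite signs on the two sides. The ratio of the jump of $1/(\mu(p_l+\rho\mu))$ to the jump of $1/(p_l+\rho\mu)$ is

$$-\frac{p_l}{s^2+\alpha s}\longrightarrow-m_l.$$

Both $1/(\mu(p_l+\rho\mu))$ and the jump of $1/(p_l+\rho\mu)$ have exact order $|s|^{-5/2}$. The integral containing $f'$ is bounded by $K\|f\|_{H^1}$, and it tends to zero by the Riemann-Lebesgue lemma. Comparison with (3.8), together with (3.9), gives

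$$|\langle x_f,\psi^{(r)}\rangle|\le K\|f\|_{H^1},\qquad\langle x_f,\psi^{(r)}\rangle\to-m_lf(l).$$

Along the subsequence, the distributed forces converge to $f_c(w)$ in $C([0,T];H^1(0,l))$. Test the ROM as in Theorem 4.1 and pass to the limit by dominated convergence. ∎

### 4.2 Failure of Output Convergence

The divergence reaches the output if we add a force on the left mass that depends on the energy.

**Theorem 4.4.** *Let $f_0:X\to[0,\infty)$ be globally Lipschitz, with $f_0(0)=0$ and $f_0(x)\ge c\|x\|-K$. Consider (2.1) with $\gamma>0$ and with $u$ replaced by $u+f_0(x)$, starting from rest. Form (2.3) with $F(x)=Bf_0(x)-k_3w_l^3G$. Then, for every $T>0$ and every nonzero $u\in L^2(0,T)$,*

$$\liminf_{r\to\infty}\ \sup_{0\le t\le T}|y_{1,r}(t)-y_1(t)|>0.$$

*The supremum is taken to be infinite if the ROM solution does not exist on $[0,T]$.*

One choice is the smooth function $f_0(x)=(1+\|x\|^2)^{1/2}-1$. Another is $f_0(x)=\max\{\|x\|-d,0\}$ with $d>\|B\|\,\|u\|_{L^1(0,T)}$, for which the true solution is exactly that of (2.1). Neither choice changes the linearization.

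*Proof.* The true solution exists on $[0,T]$ by the energy inequality. Both systems remain at rest until the input starts, so we may translate time and assume $0\in\operatorname{supp}u$.

Then $y_1$ does not vanish identically on any interval $[0,\tau]$. Otherwise $g_1*(u+f_0(x))=0$ there. This would give $u+f_0(x)=0$, then $x=0$, and finally $u=0$ on $[0,\tau]$.

Suppose that $y_{1,r}\to y_1$ uniformly along a subsequence. Put $n_r=f_0(x_r)$ on $[0,T]$ and $n_r=0$ afterwards. By (2.6),

$$\|x_r(t)\|\le\|R\|\,\|u+n_r\|_{L^2(0,t)}+Ke^L.$$

Since $n_r\le K\|x_r\|$, Gronwall's inequality gives $n_r\le Ke^L$. Thus $|g_{1,r}*n_r|\le Ke^L$ for all times. On $[0,T]$ this convolution is bounded independently of $r$, since it equals $y_{1,r}-g_{1,r}*u+k_3h_r*y_{1,r}^3$. Taking its Laplace transform at $s=L/T$ yields

$$|\hat g_{1,r}(s)|\,\hat n_r(s)\le K.$$

Lemma 3.1 gives $\delta_r\le\sigma_r^{1/2}\sum_i\sigma_i^{1/2}\le Ke^{-L/2}$. Hence (2.4) and (H2) give $|\hat g_{1,r}(s)|\ge e^{-o(L)}$. As $n_r\ge0$ and $\|x_r\|\le K(1+n_r)$, we obtain

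$$\int_0^\tau(n_r+\|x_r\|)\,dt\le e^{L\tau/T+o(L)}.$$

For $\tau<c_*T$, the right side of (4.1) therefore tends to zero. It follows that $y_1=0$ on $[0,\tau]$, a contradiction. ∎

## 5 A Convergent Modification of Balanced Truncation

We return to the general setting of Section 2.2. Assumptions (H1)–(H3) are not needed here.

### 5.1 Free Responses of the Balanced Truncation

**Lemma 5.1.** *For every order $r$ and all $t\ge0$,*

$$\|(O-O_rS_r)R\|\le2\delta_r,\tag{5.1}$$

$$\|O(e^{tA}-T_re^{tA_r}S_r)R\|\le4\delta_r,\qquad\|O(R-T_rR_r)\|\le4\delta_r.\tag{5.2}$$

*Proof.* Let $j<k$ be consecutive orders and let $a\in\mathbb R^k$. Write $a_{\le j}$ for its first $j$ entries, and put

$$a^k(t)=e^{tA_k}a,\qquad a^j(t)=e^{tA_j}a_{\le j},\qquad d=a^k-(a^j,0).$$

The matrix $\Xi=\Sigma_k-\sigma_k^2\Sigma_k^{-1}$ is nonnegative and vanishes on the last $k-j$ coordinates. Both $d(0)$ and $\dot d-A_kd$ are supported on those coordinates. Thus (2.5) gives

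$$\frac{\mathrm d}{\mathrm dt}\,d^T\Xi d=-|C_kd|^2+\sigma_k^2\,\big|B_k^T\Sigma_k^{-1}a^k-B_j^T\Sigma_j^{-1}a^j\big|^2.$$

Again by (2.5), each of the two terms in the last difference has $L^2$ norm at most $|\Sigma_k^{-1/2}a|$. Integrating gives $\|C_kd\|_{L^2}\le2\sigma_k|\Sigma_k^{-1/2}a|$. Summing over consecutive orders, we find

$$\|O_ka-O_ra_{\le r}\|\le2\delta_r|\Sigma_k^{-1/2}a|\qquad\text{for all orders }k>r.\tag{5.3}$$

The limit $k\to\infty$ gives (5.1). It is justified in the Appendix.

Now put $a=e^{tA_r}S_rRv$. Then $T_ra=R\tilde v$ with $\|\tilde v\|\le\|v\|$, so (5.1) gives $\|OT_ra-O_ra\|\le2\delta_r\|v\|$. Also, $Oe^{tA}Rv-O_ra$ is a left translate of $(O-O_rS_r)Rv$. This proves the first bound in (5.2). For the second, take $a=R_rv$ and use (2.4) to bound $ORv-O_ra$. ∎

### 5.2 The Filtered Reduced Order Model

Lemma 5.1 shows that the projection is accurate on cheaply reachable states, provided the error is measured through $O$. We enforce both conditions with Tikhonov filters. Let $P=RR^*$ and $Q=O^*O$ be the Gramians, and put

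$$P_r=P(P+\delta_rI)^{-1},\qquad Q_r=Q(Q+\delta_rI)^{-1},\qquad\tilde S_r=S_rP_r,\qquad\tilde T_r=Q_rT_r.$$

The filtered ROM is

$$\dot a=A_ra+B_ru+\tilde S_rF(\tilde T_ra),\qquad a(0)=\tilde S_rx_0,\qquad\tilde x_r=\tilde T_ra,\qquad\tilde y_r=C_ra.\tag{5.4}$$

It has the same order and the same linear part as (2.3), and the filters do not depend on $F$. We measure its error with

$$\varepsilon_r(x)^2=\min_v\big(\|x-Rv\|^2+\delta_r\|v\|^2\big),\qquad\varepsilon_r^*(x)^2=\min_\omega\big(\|x-O^*\omega\|^2+\delta_r\|\omega\|^2\big).$$

The minimizers satisfy $Rv=P_rx$ and $O^*\omega=Q_rx$.

**Theorem 5.2.** *In the setting of Section 2.2, assume that $R$ has dense range and $O$ is injective. Let $x$ solve (2.2) on $[0,T]$, with $x(0)=x_0\in X$ and $u\in L^2(0,T)$. Then*

$$\mathcal E_r=\delta_r^{1/2}\|u\|_{L^2(0,T)}+\varepsilon_r(x_0)+\int_0^T\varepsilon_r(F(x(t)))\,dt+\max_{[0,T]}\varepsilon_r^*(x(t))$$

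*tends to zero. For large $r$, the solution of (5.4) exists on $[0,T]$ and*

$$\max_{[0,T]}\|x-\tilde x_r\|+\|y-\tilde y_r\|_{L^2(0,T)}\le K\mathcal E_r.$$

*The constant $K$ depends only on $T$, $\|O\|$, $M_A=\sup_{t\ge0}\|e^{tA}\|$, and the Lipschitz constant $\ell$ of $F$ on the ball of radius $1+\max_{[0,T]}\|x\|$.*

*Proof.* For each $z\in X$, the numbers $\varepsilon_r(z)$ and $\varepsilon_r^*(z)$ are at most $\|z\|$ and decrease to zero. Dominated convergence and Dini's theorem give $\mathcal E_r\to0$.

The spectral theorem gives $\|Q_rz\|\le\|Oz\|/(2\delta_r^{1/2})$. Put $U_r(t)=\tilde T_re^{tA_r}\tilde S_r$, and let $v$ be the minimizer defining $\varepsilon_r(z)$. By (5.2),

$$\|U_r(t)z-Q_re^{tA}z\|\le2\delta_r^{1/2}\|v\|+M_A\|z-Rv\|\le(M_A+2)\varepsilon_r(z).$$

In particular, $\|U_r(t)\|\le2M_A+2$ for all $r$ and $t$. Similarly, $\|\tilde T_rR_r-Q_rR\|\le2\delta_r^{1/2}$.

Apply $Q_r$ to the variation of constants formula for $x$, and subtract the result from the formula for $\tilde x_r$. Since $\|x-Q_rx\|\le\varepsilon_r^*(x)$, we obtain

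$$\|x(t)-\tilde x_r(t)\|\le(M_A+2)\mathcal E_r+(2M_A+2)\ell\int_0^t\|x-\tilde x_r\|\,ds$$

as long as the error is at most one. Gronwall's inequality and continuation give existence and the state estimate.

For the output, (5.1) and (2.6) give

$$\|(O-O_r\tilde S_r)z\|\le(\|O\|+2\delta_r^{1/2})\varepsilon_r(z),\qquad\|O_r\tilde S_r\|\le\|O\|.$$

Use these bounds and (2.4) in the variation of constants formulas for $y$ and $\tilde y_r$. Minkowski's inequality and the state estimate complete the proof. ∎

The theorem applies to the cable-mass system by the next lemma, whose proof is in the Appendix.

**Lemma 5.3.** *For the cable-mass system with $\gamma>0$ and $\alpha\gamma\ne\beta^2$, the operator $R$ has dense range and $O$ is injective.*

*Remark 5.4.* Under the assumptions of Lemma 5.3, (5.1) and (2.6) give $O_rS_rG\to OG$ in $L^2$. Gronwall's inequality applied to (4.2) then shows that the outputs of the unfiltered ROM of (2.1), starting from rest, converge on finite intervals. So accurate outputs, as observed in [1], occur together with the divergence in Theorem 4.2.

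## 6 Conclusion

Projection onto linear balanced modes is not a convergent method for general nonlinear PDE systems, even if the linearization is exponentially stable, approximately controllable and approximately observable. For the cable-mass system with Kelvin-Voigt damping, starting from rest, the reconstructed state diverges for every nonzero input. A suitable smooth feedback then prevents the outputs from converging. Filtering the modes restores convergence on finite time intervals under the assumptions of Theorem 5.2, without changing the linear ROM.

The divergence results concern the PDE as $r\to\infty$. We have not estimated the order at which the growth becomes visible in a computation, nor the best exponent in Theorem 4.2. The proof requires an analytic semigroup and does not cover $\gamma=0$. Explicit decay rates for $\mathcal E_r$ in particular systems, and bounds for the filtered ROM that are uniform in time, remain open.

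## 7 Appendix

*Proof of Lemma 2.1.* For $v\in H^1$, integration by parts gives $Rv\in D(A)$ and

$$ARv=-Bv(0)-Rv',\qquad(\mathcal Hv)'=-g\,v(0)-\mathcal Hv'.\tag{7.1}$$

The analogous formula holds for $\mathcal H^*$, so $\mathcal H\mathcal H^*$ is compact on $H^1$.

We now use an argument of Lax [9]. The kernel of $\sigma_i^2-\mathcal H\mathcal H^*$ in $L^2$ annihilates the range of this operator on $H^1$. By the Fredholm alternative, its dimension is at most that of the kernel in $H^1$. The two kernels therefore coincide. This gives $\omega_i,v_i\in H^1$ and $\varphi_i\in D(A)$.

By (7.1),

$$(A_r)_{ij}=(\sigma_j/\sigma_i)^{1/2}\langle\omega_j',\omega_i\rangle=(\sigma_i/\sigma_j)^{1/2}\langle v_j,v_i'\rangle.$$

Also $C\varphi_i=\sigma_i^{1/2}\omega_i(0)$ and $B^*\psi_i=\sigma_i^{1/2}v_i(0)$. Integration by parts yields (2.5).

The matrix $A_r$ represents $D_r=\Pi_r\partial_t$ on $E_r$, and (2.5) excludes eigenvalues with positive real part. Suppose $D_r\omega=i\tau\omega$ with $\tau$ real. Then (2.5) gives $\omega(0)=0$, $D_r^*\omega=-i\tau\omega$ and $(\mathcal H^*\omega)(0)=0$. It also shows that this eigenspace is invariant under $\mathcal H\mathcal H^*$, so we may take $\omega$ to be a Schmidt vector. By (7.1), $\omega'$ belongs to the same singular subspace. Hence $\omega'=i\tau\omega$, which forces $\omega=0$ in $L^2$. Thus $A_r$ is stable.

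Finally, $g_r=O_rS_rB$ satisfies $\|g_r\|_{L^2}\le\|g\|_{L^2}$ column by column. By (2.4) it converges weakly to $g$, and hence strongly. ∎

*Proof of (5.1).* For a finite dimensional subspace $E\subset H^1$, let $\Pi_E$ be the $L^2$ orthogonal projection onto $E$. Define

$$(\mathcal T_Ey)(t)=\big(\exp(t\,\Pi_E\partial|_E)\,\Pi_Ey\big)(0).$$

The formulas in the preceding proof say that $O_rS_r=\mathcal T_{E_r}O$.

For an order $k>r$, the operator $\mathcal H_k$ has singular values $\sigma_1,\dots,\sigma_k$. Let $E_r^k$ be its leading left singular subspace of dimension $r$. Taking $a=R_kv$ in (5.3) gives

$$\|(I-\mathcal T_{E_r^k})\mathcal H_kv\|\le2\delta_r\|v\|.$$

By (2.4), (7.1) and the convergence $g_k\to g$ in $L^2$, the operators $\mathcal H_k\mathcal H_k^*$ converge to $\mathcal H\mathcal H^*$ in the operator norms of both $L^2$ and $H^1$. Since $\sigma_r>\sigma_{r+1}$, their Riesz projections onto $E_r^k$ converge to $\Pi_r$ in both norms.

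Consequently the spaces $E_r^k$ have $L^2$ orthonormal bases that converge in $H^1$ to $\omega_1,\dots,\omega_r$. It follows that $\mathcal T_{E_r^k}\mathcal H_kv\to\mathcal T_{E_r}\mathcal Hv$ locally uniformly in time, while $\mathcal H_kv\to\mathcal Hv$ in $L^2$. Fatou's lemma gives (5.1). ∎

*Proof of Lemma 5.3.* We have $A^*=JAJ$ with $J(z,\chi)=(z,-\chi)$, and $B^*(z,\chi)=\chi_0$. Since the two ends can be exchanged, it suffices to show that a free linear solution with $\dot w_l\equiv0$ is zero. Exponential stability gives $w_l\equiv0$.

Let $w^0$ and $w^1$ be the initial displacement and velocity of the cable, and put $\zeta=\rho\hat w-\gamma w^0$. The transformed equations give

$$\zeta_{\xi\xi}-\mu^2\zeta=-f_s,\qquad\zeta(l)=\zeta_\xi(l)=0,\qquad f_s=\frac{\beta^2\mu^2}{s}\,w^0+w^1.$$

With $\Phi_j(\mu)=\mu^{-1}\int_0^lw^j(\xi)\sinh\mu\xi\,d\xi$, it follows that

$$\zeta(0)=-\frac{\beta^2\mu^2}{s}\Phi_0(\mu)-\Phi_1(\mu),\qquad\zeta_\xi(0)+\mu\zeta(0)=\int_0^le^{-\mu\xi}f_s\,d\xi.$$

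The left boundary condition becomes

$$\left(\frac{p_0}\rho+\mu\right)\zeta(0)=\int_0^le^{-\mu\xi}f_s\,d\xi+\left(m_0s+\alpha_0-\frac{\gamma p_0}\rho\right)w^0(0)+m_0\chi_0.\tag{7.2}$$

The terms odd in $\mu$ cancel in (7.2), so this identity continues analytically to all $s\ne-\beta^2/\gamma$.

For large real $\mu$, the equation $s^2+\alpha s=\mu^2\rho$ has two roots, $s_+\sim\gamma\mu^2$ and $s_-\to-\beta^2/\gamma$. Since $\alpha\gamma\ne\beta^2$, the value $\rho(s_-)$ has exact order $\mu^{-2}$. At either root, $p_0/\rho$ is a meromorphic function of $\mu^{-2}$ near zero. Hence $|p_0/\rho+\mu|\ge\mu/2$ for large $\mu$.

By (7.2), $\zeta(0)$ is therefore polynomially bounded in $\mu$ at both roots. The coefficient $\beta^2\mu^2/s$ is bounded at $s_+$ and tends to $-\infty$ at $s_-$. So $\Phi_0$ and $\Phi_1$ are separately polynomially bounded on the real axis.

These functions are entire of exponential type and tend to zero along the imaginary axis. By the Phragmén-Lindelöf principle they are polynomials, and hence vanish. Thus $w^0=w^1=0$, and (7.2) gives $\chi_0=0$. ∎
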